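# The Price of Imperfect Monitoring in Partially Observable Multiagent Settings: Tight PAC and Regret Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MCES-IP template of Ceren, Doshi and Banerjee learns in a partially observable multiagent setting using a set of models of the other agent and private signals of its actions. Its guarantee is local, requires the other agent's strategy to stay fixed, and is proved for noise-free signals. We determine what can be learned from noisy ones. Suppose there are $K$ models, the signals have accuracy $\sigma$, and public observations weakly reveal the state. Up to polynomial factors, $K^{2\log_2(1/\sigma)}/\epsilon^2$ episodes are sufficient and necessary to learn a globally $\epsilon$-optimal policy. This is polynomial for every fixed $\sigma>0$, whereas without signals the cost is exponential in the horizon. If the other agent switches among its models adaptively, regret of order $K^{(2/3)\log_2(1/\sigma)}N^{2/3}$ over $N$ episodes is attainable, and this is also tight. Under perfect monitoring the regret is of order $\sqrt N$, so any amount of noise changes the exponent.

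## 1. INTRODUCTION

Policy search with probably approximately correct (PAC) bounds offers a way to perform reinforcement learning (RL) when the state is hidden. Perkins' MCES-P [2], which builds on Greiner's probabilistic hill climbing [3], compares sampled returns of neighboring policies until it reaches a local optimum. Ceren, Doshi and Banerjee [1] carry this method to an agent that shares its environment with another. Their MCES-IP infers the other agent's action sequence from private signals and a known set of models, and files each sample under the inferred sequence. They ask how far this knowledge reduces sample complexity.

The analysis in [1] assumes *perfect monitoring*, in which the signals reveal the actions exactly. Its extension to noise assumes that all wrong sequences are equally likely, which is generally false for a channel that errs independently at each step. Inverting such a channel step by step gives a variance exponential in the horizon. Moreover, a good policy acts on its signals, so the noise feeds back into the trajectory. These difficulties leave open how much noisy monitoring is worth.

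We show that for $K$ models and signals of accuracy $\sigma$, the price of the noise is
$$\Gamma=K^{2\log_2(1/\sigma)}.$$
In other words, each random bit that the other agent uses to pick its model costs the learner a factor of order $1/\sigma^2$. Our contributions are as follows.

1. We introduce *probes*, in which the agent acts on simulated signals while recording the real ones. With probes, any learner that needs perfect monitoring can be run under noise, on any finite class of environments (Theorems 2 and 3).
2. For weakly revealing environments, we give a template that learns a globally optimal policy. It also has sublinear regret against the best history-dependent policy when the other agent is itself learning (Theorem 5).
3. We prove that the factor $\Gamma$ is necessary, even with two states and a known strategy for the other agent (Theorem 6).
4. We prove that every level of noise raises the regret exponent from $1/2$ to $2/3$, although all actions yield equally informative observations (Theorem 7).

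The learner needs to know the monitoring channel and the set of models. As in the belief update of MCES-IP, the models do not read private signals. Section 5 shows that this restriction cannot be dropped. The learner does not know the transitions, rewards or public observation function, or how the other agent chooses among its models.

Our results concern samples. The learners are not computationally efficient, and the polynomial factors are large.

## 2. RELATED WORK

Global optimality in a general partially observable Markov decision process (POMDP) requires exponentially many episodes [4]. Polynomially many suffice if observations weakly reveal the state [5, 6], and we use the operator decomposition of those papers. Their results do not cover our setting, because the hidden state would have to include the other agent's model, which is not revealed. Chen et al. [7] prove an $N^{2/3}$ regret lower bound for POMDPs in which only certain costly actions reveal the state. Our hard instances have no such actions.

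The closest work is that of Liu, Szepesvári and Jin [8] on weakly revealing games. They show that learning against an adversary is hard from the agent's own view. If the adversary's observations and actions are disclosed after every episode, they obtain sublinear regret relative to the maximin value. We treat noisy feedback between these extremes, for a known set of models, and compete with the best response.

Even with an observed state, competing with the best response is hard if the opponent's actions are hidden [9]. The positive results of [10] require its policy to be disclosed after each episode. Arora [11] bounds policy regret under the assumption that differences in dynamics remain detectable from short windows of the learner's own observations. We make no such assumption.

One of our tools, Proposition 1, belongs to noisy population recovery [12]. The estimator of De, Saks and Tang [14] is biased and takes $(K/\epsilon)^{\tilde O(1/\sigma^4)}$ samples, which is too weak here, so we prove the form we need. Its filtering step follows Lovett and Zhang [13], and its splitting of one signal into two is an instance of a fact about randomized response [15].

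Our regret analysis uses the information ratio of Russo and Van Roy [16], its minimax form [17, 18], and decoupling as in [19]. The lower bounds borrow parity masking [20] and the idea of a wiretap channel [21].

## 3. BACKGROUND

**Episodes.** Agent $i$ learns in the presence of agent $j$, who may stand for several agents. All sets are finite. An episode has $T$ steps. At step $t$, the agents see a public observation $o_t\in\Omega$ and choose $a_t\in A_i$ and $b_t\in A_j$. Agent $i$ receives a reward $r_t\in\{0,1\}$ and a private signal $\omega_t$, freshly drawn from $W(\cdot\mid a_t,b_t)$.

Write $\tau_t=(o_l,a_l,b_l,r_l)_{l\le t}$ and call $\tau=\tau_T$ the *trajectory*. Agent $i$ sees only the *view* $(o_t,a_t,r_t,\omega_t)_{t\le T}$. An *environment* $\theta$ is any rule for drawing observations and rewards given the preceding part of the trajectory.

**Models and policies.** A *model* $z$ of $j$ maps $(o_{1:t},a_{1:t-1},r_{1:t-1})$ deterministically to $b_t$. There is a known set $\Pi_j$ of $K\ge2$ models. In the *game* $M=(\theta,w)$, agent $j$ draws its model from the distribution $w$ at the start of each episode.

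A *policy* $\pi$ of $i$ may depend on the entire view so far. An *informed* policy may also read $b_{1:t-1}$. We write $P_{M,\pi}$ for the law of the trajectory, $\hat P_{M,\pi}$ for the law of the view, and $V(M,\pi)$ for the expected total reward. Then
$$P_{M,\pi}(\tau)=p_\theta(\tau)\,\nu_w(\tau)\,\pi(\tau).\tag{1}$$
Here $p_\theta$ is the environment's factor and $\nu_w(\tau)$ is the weight of the models consistent with $\tau$. The factor $\pi(\tau)$ is the probability that $\pi$ produces $i$'s actions in $\tau$ when fed the rest of $\tau$ and signals drawn from $W$.

**Two conditions.** Monitoring is *$\sigma$-informative* if, for all $a$ and all real vectors $v$,
$$\Big\|\sum_b v(b)\,W(\cdot\mid a,b)\Big\|_1\ge\sigma\|v\|_1 .$$
We assume this throughout, with $\sigma>0$ in the upper bounds. Perfect monitoring is $\sigma=1$. A signal that names the correct action with probability $1-\eta$ has $\sigma\ge1-2\eta$, so the 15% noise used in [1] gives $\sigma\ge0.7$.

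An environment is *$\alpha$-revealing* if it has hidden states $s_t\in S$ with $o_t\sim O_t(\cdot\mid s_t)$ and $(s_{t+1},r_t)\sim\mathcal T_t(\cdot\mid s_t,a_t,b_t)$, and each matrix $O_t$ has a left inverse with $\|O_t^+\|_{1\to1}\le1/\alpha$. This agrees with the singular value condition of [6, 8] up to polynomial factors.

**Objectives.** A policy is *$\epsilon$-optimal* in $M$ if no policy exceeds its value by more than $\epsilon$. We also consider an *adaptive* agent $j$, which picks its model $z_e$ for episode $e$ by any rule depending on everything that happened in earlier episodes. If $i$ plays $\hat\pi_e$ in episode $e$, its regret is
$$\mathrm{Reg}(N)=\max_\pi\ \mathbb E\sum_{e=1}^N\big[V((\theta,z_e),\pi)-V((\theta,z_e),\hat\pi_e)\big].$$

We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which satisfies $\|P-Q\|_1\le2H$ and $H^2\le\mathrm{KL}$. The notation $\tilde O$ hides polylogarithmic factors.

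## 4. RL UNDER IMPERFECT MONITORING

We first show how to recover information about trajectories from views, in any environment. We then build a learning template on this result.

### 4.1 Exploring with Simulated Signals

Given the observations, rewards and actions of $i$, the models leave at most $K$ possible action sequences for $j$. MCES-IP assigns a sample to a single predicted sequence. The bias of this choice can be removed by giving every candidate a signed weight.

**PROPOSITION 1 (UNBIASED WEIGHTS).** *Fix $a_{1:T}$ and $X\subseteq A_j^T$ with $|X|\le K$. Let $\mathbb E_x$ denote expectation over independent signals $\omega_t\sim W(\cdot\mid a_t,x_t)$. For each $x^0\in X$ there is a function $g_{x^0}(\omega_{1:T})$ such that, for all $x\in X$,*
$$\mathbb E_x\,g_{x^0}=\mathbf 1[x=x^0],\qquad \mathbb E_x\,g_{x^0}^2\le4K^8\Gamma .$$

This does not apply to a policy that acts on its signals, because conditioning on its actions changes their law. We therefore explore with a different policy.

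The *probe* $\tilde\pi$ of $\pi$ draws a model $z'$ uniformly from $\Pi_j$ and runs $\pi$ on the real observations and rewards. In place of $b_t$ and $\omega_t$, it feeds $\pi$ the action $b'_t$ prescribed by $z'$ and a signal drawn from $W(\cdot\mid a_t,b'_t)$. The real signals are recorded but never acted on.

**THEOREM 2 (TRANSFER FROM PROBES).** *Let $\Lambda=4K^6\sqrt\Gamma$. For any games or mixtures of games $M,M'$, and any policy $\pi$, informed or not,*
$$\|P_{M,\pi}-P_{M',\pi}\|_1\le\Lambda\,H\big(\hat P_{M,\tilde\pi},\hat P_{M',\tilde\pi}\big).$$

The constant depends on neither the horizon nor the environment. This yields a general reduction.

**THEOREM 3 (SIMULATION OF PERFECT MONITORING).** *Let $\mathcal M$ be a finite set of at least two games, and let $\mathcal A$ be a learner that uses $n$ episodes under perfect monitoring. For every $\eta>0$, there is a learner that sees only views and uses*
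$$\big\lceil 4K^{12}\,\Gamma\,n^2\ln|\mathcal M|/\eta^2\big\rceil$$
*episodes, and whose output is within total variation $\eta$ of the output of $\mathcal A$ on every $M\in\mathcal M$.*

All proofs are in the Appendix.

### 4.2 A Template for Global Optimality

Theorem 3 squares the number of episodes. In revealing environments we avoid this loss and also allow $j$ to adapt. A *hypothesis* $\phi=(\theta_\phi,\pi_\phi)$ consists of an environment and a policy to compete with. Algorithm 1 samples a hypothesis and either plays its policy or probes it.

**Algorithm 1** Posterior sampling with probes

```
Require: number of episodes N; probing rate γ;
         a prior over pairs (hypothesis, rule by which j picks models)
1: for e = 1, ..., N do
2:     Draw φ from the posterior given i's record, and set π_e ← π_φ
3:     Toss a coin that shows heads with probability γ
4:     if heads then play the probe of π_e else play π_e
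5:     Add π_e, the coin and the view to the record
```

The analysis must show that the error of a hypothesis on its own policy can be detected with policies drawn independently of it. Let
$$d=2(T+1)|S|^2|\Omega||A_i||A_j|+K .$$

**PROPOSITION 4 (DECOUPLING).** *Let $M$ be an $\alpha$-revealing game. Let $(M',\pi)$ be a finitely supported random pair of an $\alpha$-revealing game and a policy, and let $\pi''$ be an independent copy of $\pi$. Then, with $C=72T^3d/\alpha$,*
$$\mathbb E\|P_{M,\pi}-P_{M',\pi}\|_1\le C\sqrt{\mathbb E\|P_{M,\pi''}-P_{M',\pi''}\|_1^2}.$$

Combining this with Theorem 2 gives our main upper bounds. In each of them, Algorithm 1 is run with a prior drawn from a distribution supplied by the minimax theorem.

**THEOREM 5 (GLOBAL OPTIMALITY UNDER IMPERFECT MONITORING).** *Let $B=K^{12}T^8d^3/\alpha^2$. There are learners with the following guarantees in every $\alpha$-revealing environment.*

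1. *If $j$ follows a fixed unknown mixture of its models, an $\epsilon$-optimal policy is returned with probability at least $1-\delta$ after $\tilde O(B\,\Gamma/\epsilon^2)$ episodes.*
2. *Against every adaptive $j$, $\mathrm{Reg}(N)=\tilde O\big((TB\,\Gamma)^{1/3}N^{2/3}\big)$.*
3. *If $\sigma=1$, then against every adaptive $j$, $\mathrm{Reg}(N)=\tilde O(\sqrt{BN})$.*

The factor $B$ is polynomial and does not involve $\sigma$.

## 5. LOWER BOUNDS

We construct two domains which show that neither $\Gamma$ nor the exponent $2/3$ can be avoided. In both, $j$ follows a fixed mixture, and $i$ knows this mixture and the observation function.

All bits take values $\pm1$, as do $i$'s actions. A *copy with accuracy $\beta$* of a bit is a bit whose conditional mean is $\beta$ times the original. The state contains a bit $u_t$, and the public observation contains a copy $o_t$ of it with accuracy $\beta$.

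The action of $j$ consists of an echo of the public observation and one further bit. The private signal shows the echo and a copy $\omega_t$ of the further bit with accuracy $\sigma$. This channel is $\sigma$-informative. Using the echo, the environment draws $u_{t+1}$ with mean
$$\lambda_t\,\frac{u_t-\beta o_t}{1+\beta},\tag{2}$$
where the multiplier $\lambda_t\in\{-1,0,1\}$ is specified below. The subtraction cancels what $o_t$ revealed. The last reward is $r_T=\mathbf 1[u_{T+1}=1]$. Unless stated otherwise, the other rewards are zero and $j$'s further bit is $+1$.

**The masked lock.** Let $T=2L+D$ and $\beta=1/(2T)$, and let $u_1$ have mean $c$. The models are the strings $z\in\{\pm1\}^L$, mixed uniformly. Agent $j$ plays the bits of $z$ in the first $L$ steps and again in the last $L$ steps. In these steps $\lambda_t$ is the bit played.

In the $D$ middle steps, $\lambda_t=1$ if $a_t$ matches the corresponding bit of an unknown code $x\in\{\pm1\}^D$, and $\lambda_t=0$ otherwise. Partial progress on the code is thus visible only through the parity of $z$. Put
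$$\Gamma_L=\Big(\frac{1+\sigma^2}{2\sigma}\Big)^{2L}.$$

**THEOREM 6 (NECESSITY OF THE PRICE).** *Let $K=2^L\ge2$, $T\ge2L+2$, $0\le\sigma\le1$ and $\epsilon\le1/36$. The masked locks have $|S|=|\Omega|=|A_i|=2$, $|A_j|=4$ and $\alpha=1/(2T)$. A learner that returns an $\epsilon$-optimal policy with probability at least $3/4$ on each of them needs at least*
$$\frac{\min\{\Gamma_L,\ 2^{T-2L}\}}{1440\,\epsilon^2}$$
*episodes. Here $\Gamma_L\ge\Gamma/K^2$.*

A horizon of order $\log K\cdot\log(2/\sigma)$ makes $\Gamma_L$ the smaller term. On these instances, part 1 of Theorem 5 is therefore tight up to logarithms and a polynomial in $K$.

The theorem has two further consequences. With $\sigma=0$, two models already force exponentially many episodes. Also, a single model that reads private noise could generate $z$ itself. Taking $L$ near $T/4$ then gives an exponential lower bound for every fixed $\sigma<1$.

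**The reported lock.** This domain pays $i$ to announce two of its signals. The announcements let $j$ and the environment hide partial progress completely, so that $i$ can observe it only by lying.

Let $T=2L+D+5$ and $\beta=\sigma/(2T)$. The state has a second bit $v_t$, with its own public copy $o'_t$ of accuracy $\beta$. State bits not in use equal $+1$. In addition to $z$, agent $j$ draws two fair bits $k,k'$.

- At step 1, $j$ plays $k$, and the environment sets $v_2=k$.
- At step 2, the reward sign $\varrho_2=2r_2-1$ has mean $a_2v_2/2$. Thus $\omega_1$, $o'_2$ and $a_2\varrho_2$ are conditionally independent copies of $k$. Let $\mu_*$ be the posterior mean of $k$ given them. Let $\mu$ be the same function with $a_2$ substituted for $\omega_1$. The environment can compute $\mu$, and it draws $u_3$ with mean $c(v_2-\mu)/2$.
- Steps 3 to $T-3$ use the bits and multipliers of the masked lock.
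- At step $T-2$, $j$ plays $k'$, which is stored as $v_{T-1}=v_T$. At step $T-1$, the reward sign has mean $a_{T-1}v_{T-1}/2$. Both steps have $\lambda_t=1$. Define $\mu'_*$ and $\mu'$ as before, from the four copies $\omega_{T-2}$, $o'_{T-1}$, $a_{T-1}\varrho_{T-1}$ and $o'_T$.
- At step $T$, $j$ plays a bit $\zeta$ with mean $k(k'-\mu')/2$, and $\lambda_T=\zeta v_T$.

The bit $kk'\zeta$ has mean $(1-k'\mu')/2$, which takes at most 12 values. It can be generated by comparing one uniform variable with one of 12 thresholds, so only the interval containing that variable matters. Hence $j$ mixes at most $4\cdot13\cdot2^L$ models, and we may pad the set to $K=2^{L+6}$.

**THEOREM 7 (NECESSITY OF THE EXPONENT).** *Let $0<\sigma<1$ and $K=2^{L+6}$. The reported locks have $|S|=|\Omega|=4$, $|A_i|=2$, $|A_j|=8$ and $\alpha=\sigma^2/(4T^2)$. If*
$$\frac{2^{15}\,\Gamma_L}{\sigma^2(1-\sigma)^2}\le N\le2^{T-2L-8},$$
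*then on one of them, or on the variant that no code opens, every learner has*
$$\mathrm{Reg}(N)\ge2^{-12}\big(\sigma(1-\sigma)^4\,\Gamma_L\big)^{1/3}N^{2/3}.$$
*Here $\Gamma_L\ge\sigma^{12}\Gamma/K^2$.*

A horizon logarithmic in $KN$ suffices. So for fixed $\sigma<1$, no regret bound that is polynomial in $T$ and $1/\alpha$ can have an exponent below $2/3$.

## 6. CONCLUDING REMARKS

Modeling and monitoring the other agent can reduce the cost of learning from exponential to polynomial, and the benefit survives any fixed level of noise. It extends to global optimality and to other agents that learn. Noise has two costs, and we have determined both up to polynomial factors. It multiplies the sample complexity by $K^{2\log_2(1/\sigma)}$, and it raises the regret exponent to $2/3$ because acting on a signal can destroy its value as evidence.

We leave open the best polynomial factors, the case of an unknown monitoring channel, and conditions under which the template can be made computationally efficient.

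## APPENDIX

**Proof of Proposition 1.**

*Two copies of each bit.* Let $f_t(b)=1$ if $b=x^0_t$ and $f_t(b)=-1$ otherwise. By $\sigma$-informativeness, the functional $\sum_bv(b)W(\cdot\mid a_t,b)\mapsto\sigma\langle f_t,v\rangle$ has norm at most 1 with respect to $\ell_1$. Extending it by Hahn–Banach gives a function $h_t$ with values in $[-1,1]$ and $\mathbb E_xh_t(\omega_t)=\sigma f_t(x_t)$.

Identify each $x\in X$ with the set of steps at which it differs from $x^0$, and with the 0/1 indicator of that set. Merge duplicates. Only $x^0$ becomes $0$.

Let $s=\sigma/2$. Given $\omega_t$, draw two signs $(\xi_t,\xi'_t)$ with probabilities
$$\tfrac14\big[1+\tfrac12h_t(\omega_t)(\xi_t+\xi'_t)+s^2\xi_t\xi'_t\big]\ge0 .$$
Averaging over $\omega_t$ shows that under $\mathbb E_x$ all $2T$ signs are independent, and those at step $t$ have mean $s(-1)^{x_t}$.

*An eigenvalue bound.* For $c\in\mathbb R^X$ and $Z\subseteq\{1,\dots,T\}$, let $F(Z)=\sum_xc_x(-1)^{|x\cap Z|}$. If $Z_p$ contains each step independently with probability $p$, then
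$$\mathbb EF(Z_p)^2=\sum_{x,y}c_xc_y(1-2p)^{|x\triangle y|}.$$
On the subsets of a fixed $Z$, the function $F$ is a combination of at most $K$ distinct characters. By Cauchy–Schwarz and Parseval, $F(Z)^2$ is at most $K$ times the average of $F^2$ over these subsets. Hence $\mathbb EF(Z_p)^2\le K\,\mathbb EF(Z_{p/2})^2$.

Apply this $m=\lceil\log_2(64/\sigma^2)\rceil$ times, starting from $p=1/2$. With $\rho=1-2^{-m}$, the matrix $(\rho^{|x\triangle y|})_{x,y\in X}$ has least eigenvalue at least $K^{-m}$.

Let $\kappa=\rho^{-2}-1\le4\cdot2^{-m}\le s^2/4$. The matrix
$$G_{xy}=(1+\kappa)^{|x\cap y|}=\rho^{-|x|}\rho^{|x\triangle y|}\rho^{-|y|}$$
obeys the same eigenvalue bound. Now choose $c$ so that $(Gc)_x=\mathbf 1[x=0]$. Then $c^\top Gc=(G^{-1})_{00}\le K^m$.

*An unbiased estimator.* The variable $\hat x_t=(1-\xi_t/s)/2$ has mean $x_t$ and variance $v\le1/(4s^2)$, so $\kappa v\le1/2$. Let
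$$Y=\sum_{y\in X}c_y\prod_{t\in y}(1+\kappa\hat x_t).$$
Then $\mathbb E_xY=(Gc)_x=\mathbf 1[x=0]$.

Also, $\mathbb E_xY^2$ is the quadratic form at $c$ of the tensor product of the second-moment matrices of the vectors $(1,1+\kappa\hat x_t)$. At $(\beta_0,\beta_1)$, with $\beta=\beta_0+\beta_1$, the form of the $t$-th matrix is
$$(\beta+\kappa x_t\beta_1)^2+\kappa^2v\beta_1^2\le(1+2\kappa)^{x_t}(\beta^2+\kappa\beta_1^2),$$
where we used $(\beta+\kappa\beta_1)^2\le(1+2\kappa)(\beta^2+\kappa\beta_1^2/2)$. The form $\beta^2+\kappa\beta_1^2$ belongs to the matrix with rows $(1,1)$ and $(1,1+\kappa)$, whose $T$-th tensor power restricts to $G$ on $X$. Tensor products preserve the order of positive semidefinite matrices, so
$$\mathbb E_xY^2\le(1+2\kappa)^{|x|}K^m .$$

*A filter.* Let $\ell_y$ be the likelihood ratio of $y$ against $0$ for the second copies $\xi'$. Let $\psi=\mathbf 1[\ell_y\le2K\text{ for all }y\in X]$. Markov's inequality gives $\mathbb E_0\psi\ge1/2$, and
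$$\mathbb E_x\psi=\mathbb E_0[\ell_x\psi]\le\sqrt{2K}\;\mathbb E_0\sqrt{\ell_x}=\sqrt{2K}\,(1-s^2)^{|x|/2}.$$
Set $g_{x^0}=\mathbb E[\psi Y\mid\omega_{1:T}]/\mathbb E_0\psi$. Since $\psi$ and $Y$ are independent under $\mathbb E_x$, its mean is as required. Since $(1+2\kappa)\sqrt{1-s^2}\le1$, its second moment is at most $4\sqrt{2K}K^m\le4K^8\Gamma$. ∎

**Proof of Theorem 2.** If $\tau$ is consistent with a model $z$, the probe draws $z'=z$ with probability $1/K$, so $\tilde\pi(\tau)\ge\pi(\tau)/K$. Other trajectories have probability zero in every game. By (1),
$$\|P_{M,\pi}-P_{M',\pi}\|_1\le K\,\|P_{M,\tilde\pi}-P_{M',\tilde\pi}\|_1 .$$

Write $\tau=(y,x)$, where $x$ is $j$'s action sequence. Let $X(y)$ be the set of at most $K$ sequences that the models prescribe along $y$. Under a probe, the real signals are independent given $\tau$, with laws $W(\cdot\mid a_t,x_t)$. Apply Proposition 1 to $X(y)$ and define a function of the view by
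$$f(y,\omega)=\sum_{x\in X(y)}\operatorname{sign}\big(P_{M,\tilde\pi}(y,x)-P_{M',\tilde\pi}(y,x)\big)\,g_x(\omega).$$
Given $\tau$, its mean is the sign attached to $\tau$, and its second moment is at most $4K^{10}\Gamma$. Let $Q,Q'$ be the two laws of the view under $\tilde\pi$. Cauchy–Schwarz gives
$$\|P_{M,\tilde\pi}-P_{M',\tilde\pi}\|_1=\sum f\,(Q-Q')\le H(Q,Q')\sqrt{2\sum f^2(Q+Q')}\le4K^5\sqrt\Gamma\,H(Q,Q').$$
Combining the two bounds proves the theorem. ∎

**Proof of Theorem 3.** Learner $\mathcal A$ can generate signals itself and toss its coins in advance. We may therefore assume that each episode gives it only a trajectory.

Start from the uniform prior on $\mathcal M$, and let $\bar M_e$ be the posterior mixture before real episode $e$. Simulate a complete run of $\mathcal A$, answering each requested policy $\pi$ with a fresh draw from $P_{\bar M_e,\pi}$. Choose $\pi_e$ uniformly from the $n$ requests, play $\tilde\pi_e$, and update the posterior. After $N$ episodes, return the output of a uniformly chosen simulation.

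Let $M$ be the true game. The product of the predictive probabilities of the views is at least $1/|\mathcal M|$ times their likelihood under $M$. Hence
$$\sum_e\mathbb E\,\mathrm{KL}\big(\hat P_{M,\tilde\pi_e}\,\|\,\hat P_{\bar M_e,\tilde\pi_e}\big)\le\ln|\mathcal M|.$$
Couple simulation $e$ with a true run of $\mathcal A$, one request at a time. They differ with probability at most $\frac n2\mathbb E\|P_{M,\pi_e}-P_{\bar M_e,\pi_e}\|_1$. By Theorem 2 and Jensen's inequality, the average of this over $e$ is at most $\frac{n\Lambda}2\sqrt{\ln|\mathcal M|/N}\le\eta$. ∎

**Proof of Proposition 4.** We show that the distance is comparable to a seminorm, determined by $\pi$, of a vector determined by $M'$.

Write $M=(\theta,w)$ and $M'=(\theta',w')$, and fix a policy $\pi$. Let $D$, $D_1$ and $D_2$ be the $\ell_1$ distances from $P_{M,\pi}$ to the trajectory laws of $(\theta',w')$, $(\theta',w)$ and $(\theta,w')$, respectively.

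*Separating the environment from $j$.* For two sequentially generated laws $P,P'$, let $\delta_l$ be the $P$-expected $\ell_1$ distance between their $l$-th conditional distributions. Then
$$\tfrac12\max_l\delta_l\le\|P-P'\|_1\le\sum_l\delta_l .$$
The upper bound follows by exchanging one conditional at a time. For the lower bound, $\delta_l$ is at most the sum of the distances between the marginals through draws $l$ and $l-1$.

A trajectory has $T+1$ draws by the environment and $T$ by $j$. By (1), their conditionals depend only on $\theta$ and only on $w$, respectively. On null histories, fix them arbitrarily once for each $\theta$ and each $w$. The terms $\delta_l$ for $D$ are then exactly those for $D_1$ together with those for $D_2$. Therefore
$$D\le4T(D_1+D_2),\qquad D_1+D_2\le6TD.\tag{3}$$

*Operators.* For $\xi=(o,a,b,r)$, let $A_t(\xi)$ be the matrix with entries $\mathcal T_t(s',r\mid s,a,b)O_t(o\mid s)$, in row $s'$ and column $s$. At $t=T$, sum out $s'$. Let $f_0$ be the initial state distribution and $f_t(\tau_t)=A_t(\xi_t)f_{t-1}(\tau_{t-1})$. Primes denote the same objects for $\theta'$.

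Put $J_t=(O'_{t+1})^+O_{t+1}$ for $t<T$, and $J_T=1$. Define
$$e_t=J_tf_t-f'_t,\qquad E_t(\xi)=J_tA_t(\xi)-A'_t(\xi)J_{t-1},$$
so that $e_t=E_tf_{t-1}+A'_te_{t-1}$. With $q(\tau_t)=\nu_w(\tau_t)\pi(\tau_t)$, let
$$\Delta_t=\sum_{\tau_t}q(\tau_t)\|e_t\|_1,\qquad\mathcal E_t=\sum_{\tau_t}q(\tau_t)\|E_tf_{t-1}\|_1,\qquad\mathcal E_0=\Delta_0 .$$

The weight $q(\tau_t)$ does not depend on $r_t$, and its sum over $(a_t,b_t)$ is $q(\tau_{t-1})$. Hence $\sum_{\tau_t}q(\tau_t)\|A'_te_{t-1}\|_1\le\Delta_{t-1}$, which gives $|\Delta_t-\mathcal E_t|\le\Delta_{t-1}$.

We have $\Delta_T=D_1$. For $t<T$, we have $e_t=(O'_{t+1})^+(O_{t+1}f_t-O'_{t+1}f'_t)$, and $q\,O_{t+1}f_t$ is the law of $(\tau_t,o_{t+1})$. Thus $\Delta_t\le D_1/\alpha$. Together these give
$$D_1\le\sum_{t=0}^T\mathcal E_t\le3TD_1/\alpha.\tag{4}$$

Let $v\in\mathbb R^d$ collect $e_0$, all the matrices $E_t(\xi)$, and $w-w'$. This vector does not depend on $\pi$. The quantity $\|v\|_\pi=\sum_t\mathcal E_t+D_2$ is a seminorm of $v$ that depends only on $M$ and $\pi$. By (3) and (4),
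$$D\le4T\|v\|_\pi,\qquad\|v\|_\pi\le18T^2D/\alpha.\tag{5}$$

*Decoupling.* By John's theorem, there are positive semidefinite matrices $G_\pi$ with $v^\top G_\pi v\le\|v\|_\pi^2\le d\,v^\top G_\pi v$ for all $v$. Let $\Sigma=\mathbb E\,vv^\top$, with pseudoinverse $\Sigma^+$. Almost surely $v$ lies in the range of $\Sigma$, so $v^\top G_\pi v\le\operatorname{tr}(G_\pi\Sigma)\,v^\top\Sigma^+v$. Since $\mathbb E\,v^\top\Sigma^+v\le d$, Cauchy–Schwarz gives
$$\mathbb E\|v\|_\pi\le d\sqrt{\mathbb E\operatorname{tr}(G_\pi\Sigma)}\le d\sqrt{\mathbb E\|v\|_{\pi''}^2}.$$
Now apply (5) on both sides. ∎

**Proof of Theorem 5.** Let $\mathrm{Reg}'$ be the regret computed with the sampled policies $\pi_e$ in place of the policies played. Then $\mathrm{Reg}\le\mathrm{Reg}'+\gamma NT$.

*A finite set of hypotheses.* Partition the parameters of environments into cells of side $1/(3TdN^2)$. Choose one $\alpha$-revealing environment from each cell that contains one. An episode involves at most $3T$ draws, each from a distribution with at most $d$ entries. So two environments in one cell can be coupled to differ with probability at most $1/N^2$ per episode. Replacing $\theta$ by its representative therefore changes $\mathrm{Reg}'$ by at most $4T$.

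Take also a $1/N$-net of mixtures $w$ in $\ell_1$. Let $\mathcal H$ contain, for each representative $\theta$ and each $w$ in the net, the pair of $\theta$ and an optimal policy for $(\theta,w)$. Then $\ln|\mathcal H|=O(d\ln(dN))$.

The maximum in the regret is attained by a best response to the expected empirical distribution of $z_1,\dots,z_N$. Restricting it to the policies paired with $\theta$ in $\mathcal H$ loses at most $T$. It thus suffices to bound
$$\mathbb E\sum_e\big[V((\theta_\phi,z_e),\pi_\phi)-V((\theta_\phi,z_e),\pi_e)\big]\tag{6}$$
in environment $\theta_\phi$, for each $\phi\in\mathcal H$ and each deterministic rule of $j$. There are finitely many such pairs.

*A fixed prior.* Draw the hypothesis $\Phi$ and the rule from a prior, and run Algorithm 1 with that prior. Condition on $i$'s record before episode $e$. Let $w_\phi$ be the conditional law of $z_e$ given $\Phi=\phi$, and let $M_\phi=(\theta_\phi,w_\phi)$. Let $\Phi',\Phi''$ be independent draws from the posterior.

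The learner's draw is conditionally independent of $(\Phi,z_e)$. By exchangeability, the $e$-th term of (6) has conditional mean
$$\mathbb E\big[V(M_\Phi,\pi_\Phi)-V(M_{\Phi'},\pi_\Phi)\big]\le\tfrac T2\,\mathbb E\|P_{M_\Phi,\pi_\Phi}-P_{M_{\Phi'},\pi_\Phi}\|_1 .$$
Apply Proposition 4 given $\Phi'$, then Jensen's inequality and Theorem 2. The right side is at most
$$\tfrac12TC\Lambda\sqrt{\mathbb E\,H^2\big(\hat P_{M_\Phi,\tilde\pi_{\Phi''}},\hat P_{M_{\Phi'},\tilde\pi_{\Phi''}}\big)}\le TC\Lambda\sqrt{I_e}.$$
Here $I_e$ is the conditional mutual information between $\Phi$ and the view of a probe, given the policy probed. The last step uses the triangle inequality through the posterior mixture, and $H^2\le\mathrm{KL}$.

Episode $e$ supplies at least $\gamma I_e$ information about $\Phi$. The chain rule gives $\gamma\sum_e\mathbb EI_e\le\ln|\mathcal H|$. So the prior average of (6) is at most
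$$R_0=TC\Lambda\sqrt{N\ln|\mathcal H|/\gamma}.$$

*The worst case.* Each prior given to Algorithm 1 produces a vector of values (6), indexed by the finitely many pairs. Some convex combination of these vectors has all coordinates below $R_0+1$. Otherwise a separating hyperplane would give a prior under which every such vector has average at least $R_0+1$, contradicting the bound above. Drawing the prior according to this combination gives
$$\mathrm{Reg}'=\tilde O\big(\sqrt{B\,\Gamma N/\gamma}\big)$$
for every environment and every rule.

*The three claims.* For part 2, take $\gamma=(B\Gamma/(NT^2))^{1/3}$. If this exceeds 1, the trivial bound $NT$ suffices.

For part 1, take $\gamma=1$ and $N=\tilde O(B\Gamma/\epsilon^2)$, so that $\mathrm{Reg}'\le\epsilon N/4$. By Markov's inequality, a uniformly chosen $\pi_e$ is $\epsilon/2$-optimal with probability at least $1/2$. Repeat $\lceil\log_2(2/\delta)\rceil$ times. By Hoeffding's inequality, $\tilde O(T^2/\epsilon^2)$ further episodes estimate all the resulting values within $\epsilon/4$ with probability $1-\delta/2$. Return the policy with the best estimate.

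For part 3, take $\gamma=0$. When $\sigma=1$, the view determines the trajectory. The inequality $\|P_{M,\pi}-P_{M',\pi}\|_1\le2H(\hat P_{M,\pi},\hat P_{M',\pi})$ then replaces Theorem 2, and the same argument gives $R_0=2TC\sqrt{N\ln|\mathcal H|}$. ∎

**Proof of Theorem 6.** The observation matrix has an inverse of norm $1/\beta$, so $\alpha=\beta$.

*The likelihood.* Treat the actions as fixed inputs. Suppose rule (2) is in force from step $t_0$, and $u_{t_0}$ has mean $c_{t_0}$. Define $c_{t+1}=(1-\beta)\lambda_tc_t$. Since $(1+\beta ou)(u-\beta o)=(1-\beta^2)u$ for signs $o,u$, every real $y$ satisfies
$$\sum_{u=\pm1}\frac{y+uc_t}2\cdot\frac{1+\beta o_tu}2\cdot\frac12\Big(1+u'\lambda_t\frac{u-\beta o_t}{1+\beta}\Big)=\frac{y+\beta o_tc_t+u'c_{t+1}}4 .$$
By induction, $(o_{t_0},\dots,o_T,u_{T+1})$ has the following density with respect to independent fair signs:
$$1+\beta\sum_{t=t_0}^To_tc_t+u_{T+1}c_{T+1}.\tag{7}$$
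For the masked lock, $t_0=1$. Take $c=12\epsilon\le1/3$, so that (7) is at least $1/2$.

*Information per episode.* Fix a policy. Let $\mathbb P_0$ be the law of $j$'s bits and $i$'s view when $c=0$. It is the same for all codes. Let $\emptyset$ denote the variant with $\lambda_t=0$ at the first lock step, whatever the action. Let $U_x$ be the event that $i$ enters code $x$.

The density $\ell_x$ of the view under code $x$, relative to $\mathbb P_0$, is the $\mathbb P_0$-conditional expectation of (7) given the view. The same holds for $\ell_\emptyset$.

Under $\mathbb P_0$, the bits of $z$ are independent given the view, and each has been seen through two signals. So $\chi=\prod_lz_l$ has conditional mean at most $(2\sigma/(1+\sigma^2))^L=\Gamma_L^{-1/2}$ in absolute value.

Outside $U_x$, all $c_t$ after the lock vanish. During the lock, $c_t$ equals $\chi$ times a function of the view bounded by $c$. Hence $|\ell_x-\ell_\emptyset|\le\frac c2\Gamma_L^{-1/2}$ outside $U_x$, while $|\ell_x-\ell_\emptyset|\le\frac{3c}2$ on $U_x$. Bounding KL by $\chi^2$-divergence, one episode contributes
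$$\mathrm{KL}(\emptyset\,\|\,x)\le\frac{c^2}{2\Gamma_L}+\frac{9c^2}2\,\mathbb P_0(U_x).\tag{8}$$
The events $U_x$ partition the outcomes. By the chain rule, the divergence over $N$ episodes, averaged over $x$, is at most $5c^2N/\min\{\Gamma_L,2^D\}$.

*Values.* By (7), the value of the policy under code $x$ is
$$\tfrac12+\tfrac12\mathbb E_0c_{T+1}=\tfrac12+\tfrac c2(1-\beta)^T\,\mathbb P_0(U_x).$$
Since $(1-\beta)^T\ge1/2$, an $\epsilon$-optimal policy has $\mathbb P_0(U_x)\ge2/3$. No policy satisfies this for two codes. So under $\emptyset$, the output is $\epsilon$-optimal for $x$ with average probability at most $2^{-D}\le1/4$.

Success with probability $3/4$ therefore requires average total variation at least $1/2$. By the inequalities of Pinsker and Jensen, the average divergence is at least $1/2$. This gives the bound on $N$. Finally, $\Gamma_L\ge(2\sigma)^{-2L}=\Gamma/K^2$. ∎

**Proof of Theorem 7.** The observation matrix is a tensor product of two binary ones, so $\alpha=\beta^2$. Put
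$$\kappa=2^{-12}(1-\sigma)^2,\qquad c=\tfrac12\big(\sigma\Gamma_L/(\kappa N)\big)^{1/3}.$$
The assumptions on $N$ give $c\le\sigma/4$ and $N\le2^{D-3}$. Formula (7) holds with $t_0=3$ and $c_3=c(k-\mu)/2$. Define $\mathbb P_0$, $\emptyset$ and $U_x$ as before. Let $F$ be the event that $i$ lies, meaning $a_2\ne\omega_1$ or $a_{T-1}\ne\omega_{T-2}$.

*Honest episodes hide partial progress.* Under $\mathbb P_0$ and given the view, $z$ is independent of $(k,k',\zeta)$. The latter triple has weight proportional to
$$g(k)\,g'(k')\,\Big(1+\zeta k\,\frac{k'-\mu'}2\Big)(1+\sigma\zeta\omega_T),$$
where $g$ and $g'$ are the likelihoods of the copies of $k$ and $k'$.

Outside $F$, we have $\mu'=\mu'_*$, so $\sum_{k'}g'(k')(k'-\mu')=0$. Summing over $k'$ and $\zeta$ then shows that the posterior of $k$ is proportional to $g(k)$. Since also $\mu=\mu_*$, the conditional mean of $k-\mu$ is zero.

During the lock, $c_t$ equals $\chi(k-\mu)/2$ times a function of the view bounded by $c$. So $\ell_x=\ell_\emptyset$ outside $F\cup U_x$, and (8) improves to
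$$\mathrm{KL}(\emptyset\,\|\,x)\le\frac{c^2}{2\Gamma_L}\,\mathbb P_0(F)+\frac{9c^2}2\,\mathbb P_0(U_x).\tag{9}$$

*Lying is costly.* Just before either announcement, the posterior mean of the stored bit has the sign of the private signal and magnitude at least $\sigma-\beta\ge\sigma/2$. A lie thus loses at least $\sigma/4$ in immediate expected reward. Honest announcements earn $\frac12+\frac\sigma4$ each, whatever else the policy does. Since the densities are at least $1/2$, a policy loses at least $\frac\sigma8\mathbb P_0(F)$ on these two rewards in every environment considered. Under $\emptyset$ the last reward always has mean $1/2$, so this is a lower bound on the regret of the episode.

*Missing the code is costly.* Let $\Psi=(1-k\mu)(1-k'\mu')/4$. By (7), after averaging over $\zeta$, the last reward under code $x$ has mean
$$\tfrac12+h\,\mathbb E_0[\Psi\mathbf 1_{U_x}],\qquad h=\tfrac c2(1-\beta)^{T-2}\in[c/4,\,c/2].$$
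Define $\Psi_*$ in the same way from $\mu_*$ and $\mu'_*$. Its law does not depend on the policy, and $\Psi=\Psi_*$ outside $F$.

Both variables lie in $[\kappa,1]$. Indeed, each is a product of two values of a posterior probability. These are at least the smallest likelihoods of the copies, which are at least $(1-\sigma)/32$ and $(1-\sigma)/128$. Therefore
$$\Psi\mathbf 1_{U_x}\le\Psi_*-\kappa\mathbf 1_{U_x^c}+\mathbf 1_F .$$
Compare with the honest policy that enters $x$. The regret of the episode under $x$ is at least
$$\big(\tfrac\sigma8-h\big)\mathbb P_0(F)+h\kappa\,\mathbb P_0(U_x^c)\ \ge\ \tfrac{c\kappa}4\,\mathbb P_0(U_x^c).\tag{10}$$

*Conclusion.* Suppose the regret is below $c\kappa N/8$ under $\emptyset$ and under every code. Under $\emptyset$, the expected sum of $\mathbb P_0(F)$ over the policies played is then below $c\kappa N/\sigma$. By (9), the divergence over $N$ episodes, averaged over $x$, is at most
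$$\frac{c^3\kappa N}{2\sigma\Gamma_L}+\frac{9c^2N}{2^{D+1}}\le\frac1{16}+\frac1{16}.$$
So the average total variation is at most $1/4$.

Consider the average of $\mathbb P_0(U_x)$ over the $N$ policies played. It lies in $[0,1]$, and its mean over $x$ is $2^{-D}\le1/4$. Its expectation under code $x$, averaged over $x$, is therefore at most $1/2$. By (10), some code has regret at least $c\kappa N/8$, a contradiction.

Substituting $c$ and $\kappa$ into $c\kappa N/8$ gives the stated bound. Finally, $\Gamma=\sigma^{-2L-12}$, so $\Gamma_L\ge\sigma^{12}\Gamma/K^2$. ∎
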